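\documentclass{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Abf}{\mathbf{A}}
\newcommand{\Abar}{\overline{\mathbf{A}}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\Rbf}{\mathbf{R}}
\newcommand{\zh}{\hat{\boldsymbol{\zeta}}}
\newcommand{\zs}{\boldsymbol{\zeta}^{\star}}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\rms}[1]{\Vert #1\Vert_{\mathrm{rms}}}

\title{Error estimate of Weak Collocation Regression:\\ a short proof from one projection inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

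\begin{document}
\maketitle

\begin{abstract}
Weak Collocation Regression (WCR) learns a stochastic differential equation from unlabeled snapshots by least squares. Its main theorem, due to Lu, Zeng, Jiang, Zhu and Hu, bounds the expected coefficient error by $C(N^{-1/2}\Delta t^{-1}+\Delta t^\alpha)$, where $N$ is the sample number, $\Delta t$ the time interval and $\alpha$ the order of the multistep method. In this work, we prove this estimate in about one page, using Taylor's formula, the variance of a sample mean and an orthogonal projection. The proof applies to every $N$, and its constant does not depend on the number of snapshots. The original argument uses an almost sure bound on the pseudoinverse of the sampled matrix, whereas a mean square bound is enough for ours. Some such condition is necessary: we show by an example that the listed assumptions of the original theorem, read literally, allow an infinite expected error. Under those assumptions alone, the same proof gives the full rate once the learned coefficients are clipped at $\pm1/\Delta t$.
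\end{abstract}

\section{Introduction}

Many experiments record a population at several instants without following any of its members. Recovering the underlying stochastic dynamics from such aggregate data has to rely on the evolution of the distribution. The weak form of the Fokker--Planck equation suits this task, since each of its terms is an expectation that a sample mean can estimate. Ma \textit{et al.} combined it with adversarial training \cite{ma}. Messenger and Bortz used weak-form regression for interacting particles and proved the rate $N^{-1/2}$ for least squares \cite{messenger}.

Lu \textit{et al.} proposed the Weak Collocation Regression (WCR) method, which applies a linear multistep method to the weak form and arrives at a linear system $\Abf\boldsymbol\zeta=\bbf$ \cite{wcr}. Their Theorem 1 states that the least squares solution $\zh$ and the true coefficients $\zs$ satisfy
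\begin{equation}\label{eq.main}
\Ebb\nrm{\zh-\zs}_\infty\le C\varepsilon,\qquad \varepsilon:=\frac{1}{\sqrt N\,\Delta t}+\Delta t^\alpha ,
\end{equation}
with $C$ independent of $N$ and $\Delta t$. Their proof, modeled on \cite{messenger}, is the closest earlier work and the only argument for \eqref{eq.main} known to us. It compares a continuous and a discrete residual functional, quotes a mean-field limit theorem \cite{bolley}, and perturbs the pseudoinverse of $\Ebb\Abf$ to obtain $\nrm{\Abf^\dagger}_\infty\le 2C_2$ for large $N$.

Related estimators have been analyzed more recently. Wei and Lu compare empirical normal equations with their limit, for large samples and small time steps \cite{wei}. Nakano combines Bernstein's inequality with a perturbation bound for a Gram matrix \cite{nakano}. Both obtain bounds that hold with high probability. Nguyen and Malysheva separate sampling error from quadrature bias for a weighted trapezoidal regression on a fixed grid \cite{nguyen}.

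In this work, we prove \eqref{eq.main} without comparing the inverse of a sampled matrix with that of its limit. The error $e=\nrm{\zh-\zs}_\infty$ satisfies, for every realization of the data, an inequality
\[
\kappa e\le(\text{residual})+\delta e ,
\]
where $\kappa>0$ is a constant and the matrix noise $\delta$ is of order $N^{-1/2}$. Usually one waits until $\delta\le\kappa/2$ and absorbs the last term. We instead insert the crude bound $e=\mathcal O(1/\Delta t)$ into that term, which produces exactly the first term of $\varepsilon$. This has three consequences.

\begin{enumerate}
\item Fewer ingredients. The proof of the theorem needs no mean-field limit, concentration inequality, perturbation formula or exceptional event.
\item All sample numbers and grids. There is no threshold on $N$ or $\Delta t$, and the constant is independent of the number of snapshots. The argument in \cite{wcr} passes from the mean of each residual to the mean of the largest one, which it justifies only for a bounded number of equations.
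\item A corrected hypothesis. The bound $\nrm{\Abf^\dagger}_\infty\le2C_2$ is used in \cite{wcr} as an almost sure bound, but it does not follow from the assumptions listed there. \emph{Under those assumptions alone, read literally, \eqref{eq.main} is false} (Appendix \ref{app.example}). We prove \eqref{eq.main} under a weaker form of that bound, and we prove it for the clipped estimator with no additional hypothesis.
\end{enumerate}

Several ideas are borrowed. Estimating the residual at the true coefficients comes from \cite{messenger,wcr}. Combining a lower bound for the population equations with the triangle inequality is the classical route to rates for moment estimators, as in Pakes and Pollard \cite{pakes}. Truncation is a standard way to obtain least squares bounds in expectation \cite{cohen}, and the lack of moments of regression estimators is well known in econometrics \cite{mariano}.

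\section{Methodology}

We recall the method of \cite{wcr} and then state the result. Consider
\begin{equation}\label{eq.sde}
dX_t=\boldsymbol\mu(X_t)\,dt+\boldsymbol\sigma(X_t)\,dW_t,\qquad X_t\in\Rbb^d,\quad 0\le t\le T,
\end{equation}
and let $p(x,t)$ be the density of $X_t$. The data are $L$ snapshots $\{x^i_{t_j}\}_{i=1}^N$, taken at the times $t_j=t_1+(j-1)\Delta t\in[0,T]$. We write $\langle f\rangle_j=\frac1N\sum_{i=1}^Nf(x^i_{t_j})$.

\subsection{Expand the generator in a dictionary}

With $D=\frac12\boldsymbol\sigma\boldsymbol\sigma^T$, the generator of \eqref{eq.sde} is $\Lc=\boldsymbol\mu\cdot\nabla+\sum_{r,s}D_{rs}\partial_{rs}$. If the entries of $\boldsymbol\mu$ and $D$ lie in the span of a finite dictionary $\Lambda$, then
\[
\Lc=\sum_{q=1}^n\zeta_q^\star\Lc_q ,
\]
where each $\Lc_q$ has the form $\lambda\,\partial_r$ or $\lambda\,\partial_{rs}$ with $\lambda\in\Lambda$.\footnote{Each mixed derivative is listed once. Otherwise two columns of the matrix below would coincide.} The unknown is $\zs=(\zeta^\star_1,\dots,\zeta^\star_n)^T$.

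\subsection{Assemble the linear system}

Fix a linear $k$-step method of order $\alpha\ge1$. This means that its coefficients satisfy
\begin{equation}\label{eq.lmm}
\frac1{\Delta t}\sum_{l=0}^ka_l\,u(t+l\Delta t)-\sum_{l=0}^k\beta_l\,u'(t+l\Delta t)=0
\end{equation}
for all polynomials $u$ of degree at most $\alpha$. Let $J=L-k\ge1$, so that $\Delta t\le J\Delta t\le T$. Given test functions $\psi_1,\dots,\psi_M$, the system has one row for each pair $(m,j)$ with $1\le m\le M$ and $1\le j\le J$:
\begin{equation}\label{eq.system}
\Abf_{mj,q}=\sum_{l=0}^k\beta_l\langle\Lc_q\psi_m\rangle_{j+l},\qquad
\bbf_{mj}=\frac1{\Delta t}\sum_{l=0}^ka_l\langle\psi_m\rangle_{j+l}.
\end{equation}
The learned coefficients are $\zh=\Abf^\dagger\bbf$, where $\dagger$ is the Moore--Penrose inverse. We put $\Abar=\Ebb\Abf$. For a matrix, $\nrm{\cdot}_\infty$ denotes the norm induced by the maximum norm.

\subsection{State the error estimate}

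The following conditions are those of \cite[Assumption 1]{wcr}, with the independence implicit in its Monte Carlo step written out.

\begin{assumption}\label{assump}\leavevmode
\begin{enumerate}
\item The $j$-th snapshot consists of $N$ independent copies of $X_{t_j}$, where $X$ is a strong solution of \eqref{eq.sde}. Different snapshots may depend on each other in any way.
\item The derivatives $\partial_t^ip$, $1\le i\le\alpha+1$, exist and are bounded on $\Rbb^d\times[0,T]$.
\item Each $\psi_m$ is a Schwartz function, each $\lambda\in\Lambda$ is bounded in modulus by a polynomial, and $\Abar$ has full column rank.
\item $\nrm{\Abar^\dagger}_\infty\le C_2$.
\item The entries of $\boldsymbol\mu$ and $D$ belong to the span of $\Lambda$.
\end{enumerate}
\end{assumption}

The process, $T$, the dictionary, the test functions, the multistep method and $C_2$ are fixed. Constants $C$ may depend on them and on the number $H$ below, but not on $N$, $\Delta t$ or $L$.

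\begin{theorem}\label{thm}
Let Assumption \ref{assump} hold and let $H>0$. The following statements hold for every $N\ge1$.
\begin{enumerate}
\item[(i)] If $\Ebb\nrm{\Abf^\dagger}_\infty^2\le H^2$, then
\[
\Ebb\nrm{\zh-\zs}_\infty\le C\Big(\frac1{\sqrt N\,\Delta t}+\Delta t^\alpha\Big).
\]
\item[(ii)] With no condition on $\Abf$,
\[
\Ebb\min\Big\{\nrm{\zh-\zs}_\infty,\frac H{\Delta t}\Big\}\le C\Big(\frac1{\sqrt N\,\Delta t}+\Delta t^\alpha\Big).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Assumption \ref{assump} alone implies the following.
\begin{enumerate}
\item[(a)] If $\Pi$ clips each coordinate to $[-1/\Delta t,1/\Delta t]$, then $\Ebb\nrm{\Pi\zh-\zs}_\infty\le C\varepsilon$.
\item[(b)] There is an event $G$ with $\Pbb(G)\ge1-C/N$ such that $\Abf$ has full column rank on $G$ and $\Ebb\big[\nrm{\zh-\zs}_\infty\mathbf 1_G\big]\le C\varepsilon$.
\end{enumerate}
\end{corollary}

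\begin{remark}
In \cite{wcr}, condition 4 carries the words ``almost surely'', although $\Abar$ is deterministic. If that condition is meant to cover the sampled matrix too, or if the bound $\nrm{\Abf^\dagger}_\infty\le2C_2$ used in the proof there is granted, then Theorem \ref{thm}(i) with $H=2C_2$ contains the theorem of \cite{wcr}. If neither is granted, that theorem fails by Proposition \ref{prop}, while Theorem \ref{thm}(ii) and Corollary \ref{cor} remain valid.
\end{remark}

\section{Error analysis}\label{sec.proof}

Let $\Rbf=\bbf-\Abf\zs$ be the residual at the true coefficients. We measure vectors $w\in\Rbb^{MJ}$ by $\rms{w}=\nrm{w}_2/\sqrt{MJ}$. Let $\delta$ be the sum of these norms over the $n$ columns of $\Abf-\Abar$, so that $\rms{(\Abf-\Abar)v}\le\delta\nrm{v}_\infty$ for all $v\in\Rbb^n$.

Below, $f$ stands for any of the finitely many functions $\psi_m$ and $\Lc_q\psi_m$. By condition 3, $f$ is bounded and integrable. By condition 2, the function $t\mapsto\Ebb f(X_t)=\int f(x)p(x,t)\,dx$ therefore has bounded derivatives up to order $\alpha+1$.

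\vspace{1em}
\noindent\textbf{Step 1: Estimate the mean and the variance of one row}

Put $u(t)=\Ebb\psi_m(X_t)$. By It\^o's formula, $\psi_m(X_t)-\int_0^t\Lc\psi_m(X_s)\,ds$ is a local martingale. It is bounded, so its mean is constant and $u'(t)=\Ebb\Lc\psi_m(X_t)$. Hence $\Ebb\Rbf_{mj}$ is the left side of \eqref{eq.lmm} for this $u$ at $t=t_j$. Subtracting from $u$ its Taylor polynomial of degree $\alpha$ at $t_j$ does not change that expression, and so $|\Ebb\Rbf_{mj}|\le C\Delta t^\alpha$.

Each sample mean $\langle f\rangle_j$ has standard deviation at most $\sup|f|/\sqrt N$, and standard deviations are subadditive. By \eqref{eq.system} and $\Delta t\le T$, the entries of $\Abf$ and $\Rbf$ have standard deviations at most $C/\sqrt N$ and $C/(\sqrt N\Delta t)$ respectively. Averaging the second moments over the rows gives
\begin{equation}\label{eq.moments}
\Ebb\rms{\Rbf}^2\le C\varepsilon^2,\qquad \Ebb\delta^2\le C/N .
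\end{equation}

\vspace{0.5em}
\noindent\textbf{Step 2: Bound the mean matrix from below}

Let $\nrm{v}_\infty=1$ and $w=\Abar v$. Since $v=\Abar^\dagger w$, some entry satisfies $|w_{mj}|\ge1/C_2$. The functions $t\mapsto\Ebb f(X_t)$ are Lipschitz and $\Delta t\le T/J$, so $|w_{mi}-w_{mj}|\le K|i-j|/J$ with a fixed $K>0$. Put $\theta=\min\{1,1/(2C_2K)\}$. At least $\theta J$ indices $i\in\{1,\dots,J\}$ satisfy $|i-j|\le\theta J$, and for each of them $|w_{mi}|\ge1/(2C_2)$. Thus
\begin{equation}\label{eq.lower}
\rms{\Abar v}\ge\kappa\nrm{v}_\infty\quad\text{for all }v\in\Rbb^n,\qquad \kappa:=\frac{\sqrt{\theta/M}}{2C_2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $v=\zh-\zs$ and $e=\nrm{v}_\infty$. The vector $\Abf v=\Abf\Abf^\dagger\Rbf$ is an orthogonal projection of $\Rbf$, whatever the rank of $\Abf$. So \eqref{eq.lower} gives
\begin{equation}\label{eq.key}
\kappa e\le\rms{\Abar v}\le\rms{\Abf v}+\delta e\le\rms{\Rbf}+\delta e .
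\end{equation}
Multiplying by a factor in $[0,1]$ shows that $\kappa Z\le\rms{\Rbf}+\delta Z$ whenever $0\le Z\le e$.

For (i), take $Z=e$. Since $\nrm{\bbf}_\infty\le C/\Delta t$, we have $Z\le C\nrm{\Abf^\dagger}_\infty/\Delta t+\nrm{\zs}_\infty$. For (ii), take $Z=\min\{e,H/\Delta t\}$. In both cases $\Ebb Z^2\le C/\Delta t^2$. The Cauchy--Schwarz inequality and \eqref{eq.moments} now yield
\[
\kappa\,\Ebb Z\le\Ebb\rms{\Rbf}+(\Ebb\delta^2)^{1/2}(\Ebb Z^2)^{1/2}\le C\varepsilon+\frac C{\sqrt N\,\Delta t}\le2C\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) We have $\nrm{\Pi\zh-\Pi\zs}_\infty\le\min\{e,2/\Delta t\}$, to which Theorem \ref{thm}(ii) applies. Also $\Pi\zs=\zs$ unless $\nrm{\zs}_\infty\Delta t>1$, so $\nrm{\Pi\zs-\zs}_\infty\le\nrm{\zs}_\infty^{1+\alpha}\Delta t^\alpha$.

(b) Take $G=\{\delta\le\kappa/2\}$. Markov's inequality and \eqref{eq.moments} give $\Pbb(G)\ge1-C/N$. On $G$, the matrix $\Abf$ is injective by \eqref{eq.lower}, and $e\le2\rms{\Rbf}/\kappa$ by \eqref{eq.key}. Now apply \eqref{eq.moments}.
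\end{proof}

\section{Conclusion}

The error estimate of WCR follows from the mean and variance of a single row together with the inequality \eqref{eq.key}. The rate \eqref{eq.main} already contains the factor $1/\Delta t$, so a crude bound on the error pays for the noise in the matrix, and no perturbation analysis of the inverse is needed. The counting in Step 2 serves only to make the constant independent of the number of snapshots. For fixed $L$, \eqref{eq.lower} is immediate from conditions 3 and 4 with $\kappa=1/(C_2\sqrt{MJ})$.

As in the analysis of \cite{wcr}, we treat ordinary least squares with fixed test functions and equally spaced snapshots, and we do not study the sparse thresholding step. We also leave open which processes and test functions satisfy the mean square condition of Theorem \ref{thm}(i). Clipping the coefficients removes the need to check it.

\begin{thebibliography}{10}

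\bibitem{ma}
S.~Ma, S.~Liu, H.~Zha, and H.~Zhou.
Learning stochastic behaviour from aggregate data.
arXiv:2002.03513.

\bibitem{messenger}
D.~A. Messenger and D.~M. Bortz.
Learning mean-field equations from particle data using WSINDy.
arXiv:2110.07756.

\bibitem{wcr}
L.~Lu, Z.~Zeng, Y.~Jiang, Y.~Zhu, and P.~Hu.
Weak Collocation Regression method: fast reveal hidden stochastic dynamics from high-dimensional aggregate data.
arXiv:2209.02628.

\bibitem{bolley}
F.~Bolley, J.~A. Ca\~nizo, and J.~A. Carrillo.
Stochastic mean-field limit: non-Lipschitz forces and swarming.
\textit{Math. Models Methods Appl. Sci.}, 21(11):2179--2210, 2011.

\bibitem{wei}
V.~Wei and F.~Lu.
Learning interacting particle systems from unlabeled data.
arXiv:2604.02581.

\bibitem{nakano}
Y.~Nakano.
An inverse-stochastic-control Galerkin estimator for drift potentials.
arXiv:2610.04268.

\bibitem{nguyen}
N.~D. Nguyen and V.~Malysheva.
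Beyond gradient flow: identifiability and recovery from distribution snapshots.
arXiv:2609.35060.

\bibitem{pakes}
A.~Pakes and D.~Pollard.
Simulation and the asymptotics of optimization estimators.
\textit{Econometrica}, 57(5):1027--1057, 1989.

\bibitem{cohen}
A.~Cohen, M.~A. Davenport, and D.~Leviatan.
On the stability and accuracy of least squares approximations.
arXiv:1111.4422.

\bibitem{mariano}
R.~S. Mariano.
The existence of moments of the ordinary least squares and two-stage least squares estimators.
\textit{Econometrica}, 40(4):643--652, 1972.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{A 1-dimensional problem with infinite expected error}\label{app.example}

This appendix is not used in Section \ref{sec.proof}. It shows that the condition in Theorem \ref{thm}(i) cannot simply be deleted, however large $N$ is.

Let $X_t=X_0+t+W_t$ on $[0,1]$, with $X_0\sim\mathcal N(0,1)$ independent of $W$. Take $\Lambda=\{1\}$, so that $\Lc_1=\partial_x$, $\Lc_2=\partial_x^2$ and $\zs=(1,\frac12)^T$. Use the single test function $\psi(x)=e^{-x^4}$ and the trapezoidal rule on the grid $t_j=(j-1)/J$, $1\le j\le J+1$. The snapshots may be independent, or they may be read from the same $N$ independent paths.

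\begin{proposition}\label{prop}
There are $J_0\ge2$ and $C_2$ such that, for all $J\ge J_0$ and $N\ge1$, Assumption \ref{assump} holds and $\Abf$ has full column rank almost surely, but $\Ebb\nrm{\zh-\zs}_\infty=\infty$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Check the assumptions.}
The density $p(\cdot,t)$ is an average of translates of $p_0=p(\cdot,0)$, whose derivatives are all bounded. So $\partial_t^ip=(-\partial_x+\frac12\partial_x^2)^ip$ is bounded. Only the conditions on $\Abar$ remain.

Put $P(t)=\Ebb\psi'(X_t)$ and $Q(t)=\Ebb\psi''(X_t)$. Both $\psi$ and $p_0$ are even and have negative derivative on $(0,\infty)$. Hence
\[
P(0)=0,\qquad P'(0)=\Ebb\big(\psi''+\tfrac12\psi'''\big)(X_0)=Q(0)=-\int\psi'p_0'\,dx<0 .
\]
It follows that $P$ and $Q$ are linearly independent on $[0,1]$. As $J\to\infty$, the matrix $\Abar^T\Abar/J$ tends to their Gram matrix in $L^2(0,1)$, which is invertible. Also $\nrm{\Abar^T/J}_\infty$ is bounded, because the entries of $\Abar$ are. Thus, for $J\ge J_0$, the matrix $\Abar$ has full column rank and $\Abar^\dagger=(\Abar^T\Abar/J)^{-1}(\Abar^T/J)$ has uniformly bounded norm.

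\medskip
\noindent\textbf{Step 2: Find rare samples with a large error.}
Fix $N$ and $J$. In this step the positive constants $c,C$ may depend on them, but not on the large parameter $r$. Let $E_r$ be the event that the first snapshot lies in $[r,2r]$, the second in $[\frac14,\frac12]$, and all later ones in $[3r,4r]$. Under either sampling scheme the data form a nondegenerate Gaussian vector, so $\Pbb(E_r)\ge ce^{-Cr^2}$.

Write $y_j=\langle\psi\rangle_j$ and $B_j=(\langle\psi'\rangle_j,\langle\psi''\rangle_j)$. The $j$-th equation of the system is
\[
\tfrac12(B_j+B_{j+1})\cdot\boldsymbol\zeta=J(y_{j+1}-y_j).
\]
We have $\psi'=-4x^3\psi$ and $\psi''=4x^2(4x^4-3)\psi$. On $E_r$, the entries of $B_1$ have signs $(-,+)$ and modulus at least $e^{-16r^4}$, while both entries of $B_2$ are at most $-c$. The two terms of $\det(B_1,B_2)$ are therefore positive. Altogether, on $E_r$ we have $y_2\ge e^{-1/16}$ and
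\begin{equation}\label{eq.sizes}
\begin{gathered}
\det(B_1,B_2)\ge ce^{-16r^4},\qquad y_1+\nrm{B_1}_\infty\le Ce^{-r^4/2},\\
y_j+\nrm{B_j}_\infty\le Ce^{-80r^4}\quad(j\ge3).
\end{gathered}
\end{equation}

The first two rows of $\Abf$ have determinant $\frac14\det(B_1,B_2)+\frac14\det(B_1+B_2,B_3)$, which is at least $ce^{-16r^4}$ on $E_r$ for large $r$. This determinant is a real analytic function of the data and is not identically zero, so $\Abf$ has full column rank almost surely.

By Cramer's rule, on $E_r$ the first two equations have a solution of norm at most $Ce^{16r^4}$. By \eqref{eq.sizes}, it satisfies the remaining equations up to $Ce^{-64r^4}$. Least squares does at least as well, so $\nrm{\Abf\zh-\bbf}_2\le Ce^{-64r^4}$. Subtracting the second equation from the first gives, for large $r$,
\[
\tfrac12(B_1-B_3)\cdot\zh\ge J(2y_2-y_1-y_3)-Ce^{-64r^4}\ge1 .
\]
By \eqref{eq.sizes} again, $\nrm{\zh}_\infty\ge ce^{r^4/2}$ on $E_r$. Hence $\Ebb\nrm{\zh}_\infty\ge ce^{r^4/2-Cr^2}$, and we let $r\to\infty$.
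\end{proof}

\begin{remark}
Restricting to Gaussian test functions does not help. Take $\psi(x)=e^{-x^2/2}$, a standard Cauchy variable $X_0$, and independent snapshots. Step 1 and the signs in Step 2 are unchanged. The three exponentials in \eqref{eq.sizes} become $e^{-2r^2}$, $e^{-r^2/4}$ and $e^{-4r^2}$, so the residual is at most $Ce^{-2r^2}$ and $\nrm{\zh}_\infty\ge ce^{r^2/4}$ on $E_r$. Since now $\Pbb(E_r)\ge cr^{-NJ}$, the expected error is again infinite.
\end{remark}

\end{document}
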